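# An Exact Graph Condition for Gradient-Type Nussbaum Adaptive Consensus Control with Arbitrary Unknown Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao, Peng, Wen and Huang combine saturated Nussbaum functions with a gradient adaptive law for the consensus of linearly parameterized first-order agents on undirected graphs. This paper determines how far the graph assumption can be relaxed by redesigning the Nussbaum functions. For bounded regressors of dimension at least two, some choice of $C^1$ gain functions gives consensus with bounded controller signals if and only if the graph is strongly connected and detail-balanced. First, on these graphs, explicit saturated functions of any amplitude succeed without bounds on the control coefficients. Second, on every other strongly connected graph and for every choice of $C^1$ gains, we construct state-dependent regressors of arbitrarily small $C^1$ norm that drive the agents from exact consensus to unbounded disagreement. Knowing the control directions does not prevent this. Finally, a filtered controller with the same measurements and saturated gains restores consensus for bounded regressors on every strongly connected graph, provided its filter pole satisfies an explicit bound depending on the graph and the control coefficients.

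## 1 Introduction

Consensus protocols allow the members of a multi-agent system (MAS) to agree by reacting to differences between neighboring states. For integrators with known control directions, the standard linear protocol works on every strongly connected directed graph [1]. It is natural to expect the same reach from its adaptive versions, which handle unknown parameters and unknown control directions (UCDs).

The usual tool for UCDs is the gain introduced by Nussbaum [2]. In [3], Chen *et al.* combined it with a gradient parameter update for agents with identical UCDs on an undirected graph. Much subsequent work has redesigned the gain functions. Partially known directions were treated in [4], different frequencies were used for arbitrary directions in [5,6], and bounded time-elongation functions were proposed against control shocks in [7]. Qiao *et al.* [8] joined the last two ideas. They retained the gradient update and the undirected graph. We ask whether any further redesign of the functions can remove that restriction.

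On the one hand, directed graphs have been handled by changing the controller. Psillakis [9] solves the adaptive problem with arbitrary UCDs on strongly connected graphs by feeding back each agent's absolute state. The designs in [10,11] make each agent track a locally generated reference. These results do not decide what the controller of [8] can achieve.

On the other hand, asymmetry is a known source of difficulty. Gradient adaptation can become unstable when positive realness is lost [12], and symmetry of the high-frequency gain matters in multivariable adaptive control [13]. The closest negative result on networks that we know is due to Gharesifard and Cortés [14], who show that non-real Laplacian eigenvalues can destabilize saddle-point dynamics. That spectral argument concerns fixed gains. It does not cover a Nussbaum gain that changes in response to the instability, or a graph with real spectrum.

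In this paper the question is answered for bounded regressors of dimension at least two and arbitrary $C^1$ gain functions. There are three contributions.

(i) On each strongly connected graph that is not detail-balanced, we construct a closed-loop counterexample to every choice of gains, bounded or not (Theorem 3.4). The regressors depend only on the agent's own state and are arbitrarily small together with their derivatives.

(ii) Strong connectivity together with detailed balance is shown to be necessary and sufficient (Theorem 3.5). Hence consensus on a connected undirected graph survives all small asymmetric errors in its edge weights exactly when the graph is a tree.

(iii) Two local filters remove the need for detailed balance, under an explicit bound on their pole (Theorem 4.1). No further measurement or communication is required.

Section 2 formulates the problem. Section 3 proves the exact graph condition, and Section 4 presents the filtered controller. Section 5 gives examples and Section 6 concludes.

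## 2 Preliminaries and Problem Formulation

### 2.1 Graph Theory

Let $\mathcal G$ be a directed graph on $N\ge2$ agents with weights $a_{ij}\ge0$ and $a_{ii}=0$. Its Laplacian $L$ and the local errors $e_i$ are given by
$$e_i=(Lx)_i=\sum_{j}a_{ij}(x_i-x_j).$$
If $\mathcal G$ is strongly connected, then $\ker L=\operatorname{span}\{\mathbf 1\}$, and $\ker L^T$ is spanned by a positive vector $p$. Put $P=\operatorname{diag}(p)$ and write
$$PL=Q+S,\qquad Q=Q^T,\quad S=-S^T. \tag{1}$$
Since $PL$ has zero row and column sums, $S\mathbf 1=0$ and $Q$ is the Laplacian of a connected undirected graph. Thus $Q\succeq0$ and $\ker Q=\operatorname{span}\{\mathbf 1\}$.

A strongly connected graph is *detail-balanced* if $S=0$, that is, if $p_ia_{ij}=p_ja_{ji}$ for all $i,j$. This is the reversibility condition for Markov chains [15]. Every connected undirected graph satisfies it.

### 2.2 Nussbaum Function

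For a gain function $N_i$, write $G_i(s)=\int_0^sN_i(\sigma)\,d\sigma$. A classical Nussbaum function has $G_i(s)/s$ unbounded above and below as $s\to\infty$. A bounded function cannot have this property, but we keep the name *saturated Nussbaum function* from [7,8]. The property that we need is proved in Lemma 3.1, and no theorem of [8] is used.

### 2.3 Problem Formulation

The agents are
$$\dot x_i=\varrho_iu_i+\psi_i(x_i,t)^T\theta_i, \tag{2}$$
where $x_i,u_i\in\mathbb R$, and the constants $\varrho_i\ne0$ and $\theta_i\in\mathbb R^n$ are unknown. Agent $i$ has access to $e_i$ and to the value of its regressor $\psi_i$. The controller of [8] is
$$
\begin{aligned}
u_i&=-N_i(\chi_i)w_i, & w_i&=e_i+\psi_i^T\hat\theta_i,\\
\dot{\hat\theta}_i&=\zeta_i\psi_ie_i, & \dot\chi_i&=\gamma_ie_iw_i,
\end{aligned}\tag{3}
$$
with constants $\zeta_i,\gamma_i>0$.

Given $\mathcal G$ and $\varrho$, a controller *solves the consensus problem* if the following holds for all $\theta_i$, all bounded continuous regressors and all initial conditions. Every maximal solution exists on $[0,\infty)$, the inputs and controller states are bounded, and $x_i-x_j\to0$ for all $i,j$.

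**Remark 1.** Boundedness of $x$ itself cannot be required of (3). If identical agents start in consensus with $\hat\theta_i(0)=0$, then $u_i\equiv0$ and they follow their open-loop motion. This motion can be unbounded for a constant regressor, and can escape in finite time for the regressor $x_i^2$. The latter possibility is why bounded regressors are assumed.

**Lemma 2.1 (Barbalat).** If $h$ is uniformly continuous on $[0,\infty)$ and $\int_0^th$ has a finite limit, then $h(t)\to0$.

## 3 Saturated Nussbaum Functions and the Limit of All Gain Functions

For the positive results we use
$$N_i(s)=\bar a\cos\big(\omega_i\ln\ln(3+s^2)\big), \tag{4}$$
where $\bar a>0$ and the frequencies $\omega_1,\dots,\omega_N>0$ are linearly independent over $\mathbb Q$. The use of different frequencies and elongated sign intervals follows [5,7,8]. Slowly oscillating gains are also familiar from universal adaptive stabilization [16].

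**Lemma 3.1.** Let $N_i$ be given by (4), let $m_i>0$, and let $0\le\eta<\bar a\min_i|\varrho_i|$. Suppose that the functions $\chi_i$ are continuous and bounded below on $[0,t_f)$, and that
$$\sum_im_i\big(\varrho_iG_i(\chi_i(t))-\eta\chi_i(t)\big)\le c \tag{5}$$
there for a constant $c$. Then every $\chi_i$ is bounded.

**Proof.** Put $H_i(s)=m_i(\varrho_iG_i(s)-\eta s)$ and
$$C=\max_im_i(\bar a|\varrho_i|+\eta),\qquad \kappa=\tfrac12\min_im_i(\bar a|\varrho_i|-\eta).$$
Choose $\delta\in(0,1)$ such that $\kappa(1-\delta)>NC\delta$ and $m_i((1-\delta)\bar a|\varrho_i|-\eta)\ge\kappa$ for all $i$.

Let $\Lambda(s)=\ln\ln(3+s^2)$. By Kronecker's theorem, every tail of the curve $t\mapsto(\omega_1t,\dots,\omega_Nt)$ is dense modulo $2\pi$. Hence there are arbitrarily large $r$ with
$$\operatorname{sign}(\varrho_i)\cos(\omega_i\Lambda(r))>1-\delta/2\quad\text{for all }i.$$
Moreover, $\Lambda(r)-\Lambda(\delta r)\to0$ as $r\to\infty$. For large such $r$, it follows that $H_i'\ge\kappa$ on $[\delta r,r]$. Since $H_i(0)=0$ and $|H_i'|\le C$,
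$$H_i\ge-C\delta r\ \text{ on }[-\delta r,r],\qquad H_i(r)\ge\kappa(1-\delta)r-C\delta r.$$
Take $r$ so large that $\chi_i(0)<r$ and $\chi_i\ge-\delta r$ for all $i$, and that $(\kappa(1-\delta)-NC\delta)r>c$. At the first time when some $\chi_i$ equals $r$, inequality (5) would fail. ∎

The counterexample rests on two further lemmas. The first describes the values that the integrals $\oint e_i\,dx_i$ can take along a closed loop.

**Lemma 3.2.** Let $\mathcal G$ be strongly connected. Put $\mathcal J=p^\perp$ if it is detail-balanced, and $\mathcal J=\mathbb R^N$ otherwise. There is an affine map $J\mapsto Y_J$ from $\mathcal J$ to $C_c^\infty((\tfrac12,1);\mathbb R^N)$ such that
$$\int Y_J=0,\qquad \int(LY_J)_i\,(Y_J)_i'=J_i\quad(1\le i\le N).$$

**Proof.** See Appendix A. ∎

The second lemma recovers the regressors from a prescribed motion. Take $n=2$ and write
$$\theta_i=(0,\vartheta_i),\quad \hat\theta_i=(\alpha_i,\beta_i),\quad \psi_i=(f_i,g_i),\quad D_i=\varrho_iN_i(\chi_i),$$
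with $\vartheta_i>0$. The closed loop (2), (3) becomes
$$
\begin{gathered}
\dot x_i=-D_iw_i+\vartheta_ig_i,\qquad w_i=e_i+f_i\alpha_i+g_i\beta_i,\\
\dot\alpha_i=\zeta_ie_if_i,\qquad \dot\beta_i=\zeta_ie_ig_i,\qquad \dot\chi_i=\gamma_ie_iw_i.
\end{gathered}\tag{6}
$$

**Lemma 3.3.** Let $N_i\in C^1$. Prescribe smooth $x(t)$ and $w(t)$ on $[t_0,t_1]$, and initial values of $\chi_i$, $\beta_i$ and $\alpha_i>0$. Put $e=Lx$. With $\Delta$ denoting the increment from $t_0$ to $t$, define $\chi_i,\beta_i,\alpha_i^2$ successively by
$$
\begin{aligned}
\Delta\chi_i&=\gamma_i\int_{t_0}^te_iw_i,\\
\frac{\vartheta_i}{\zeta_i}\Delta\beta_i&=\int_{t_0}^te_i\dot x_i+\frac{\varrho_i}{\gamma_i}\Delta G_i(\chi_i),\\
\Delta(\alpha_i^2+\beta_i^2)&=2\zeta_i\int_{t_0}^te_i(w_i-e_i).
\end{aligned}\tag{7}
$$
Suppose that $\alpha_i^2$ stays positive, and take $\alpha_i>0$. Then these functions solve (6) with the $C^1$ regressors
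$$g_i=\frac{\dot x_i+D_iw_i}{\vartheta_i},\qquad f_i=\frac{w_i-e_i-g_i\beta_i}{\alpha_i}. \tag{8}$$

**Proof.** Equation (8) is equivalent to the first line of (6). Differentiating (7) gives $\dot\chi_i=\gamma_ie_iw_i$, then $\dot\beta_i=\zeta_ie_ig_i$, and finally
$$\alpha_i\dot\alpha_i=\zeta_ie_i(w_i-e_i-g_i\beta_i)=\zeta_ie_if_i\alpha_i.\qquad∎$$

**Theorem 3.4.** Let $\mathcal G$ be strongly connected and not detail-balanced, and let $n\ge2$. Fix any $N_i\in C^1(\mathbb R)$, any $\varrho_i\neq0$, $\zeta_i,\gamma_i>0$ and $\chi_i(0)$, and any nonzero $\theta_i\in\mathbb R^n$. For every $\varepsilon>0$ there are time-invariant $C^1$ regressors $\psi_i(x_i)$ with
$$\sup|\psi_i|\le\varepsilon,\qquad \sup|\psi_i'|\le\varepsilon,$$
such that the solution of (2), (3) from $x(0)=0$, $\hat\theta_i(0)=0$ exists on $[0,\infty)$ and satisfies
$$\limsup_{t\to\infty}\,\max_{i,j}|x_i(t)-x_j(t)|=\infty.$$
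Along this solution, $\chi_i(t)\to\infty$ and $\sup_t|u_i(t)|\le\varepsilon$ for every $i$.

**Proof.** The closed loop is invariant under a common orthogonal transformation of $\psi_i,\theta_i,\hat\theta_i$, and unused components of $\psi_i$ can be set to zero. We may therefore work with (6). The regressors are first constructed as functions of time.

Put $v=\frac\varepsilon4\min_i\vartheta_i$. We prescribe motions of the form
$$x(t)=vt\,\mathbf 1+\xi(t),\qquad e=L\xi.$$
Call a segment of a solution *admissible* if, for all $i$,
$$|\dot\xi_i|\le v/2,\qquad |\psi_i|\le\varepsilon,\qquad |\dot\psi_i|\le\varepsilon v/2,\qquad |u_i|\le\varepsilon. \tag{9}$$
The system is *at rest* at an endpoint of a segment if $\xi$ and $w$ vanish near it, and $\alpha_i>0$ and $|\beta_i|\le\alpha_i$ for all $i$. Near such an endpoint, (8) gives the constant regressor
$$\psi_i=\frac v{\vartheta_i}\Big(-\frac{\beta_i}{\alpha_i},\,1\Big),\qquad |\psi_i|<\varepsilon/2.$$
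Segments joined at rest therefore have $C^1$ regressors.

Fix $b\in C_c^\infty(0,\frac12)$ with $\int b=0$ and $\int b^2=1$. No row of $L$ vanishes, so we can also fix $d\in\mathbb R^N$ with $\ell_i:=(Ld)_i\ne0$ for every $i$.

***Step One: reaching rest.*** On $[0,1]$ prescribe
$$\xi=\delta\,b(t)\,d,\qquad f_i=\nu\,b(t)/\ell_i.$$
Here $\nu>0$ is fixed so that $|f_i|\le\varepsilon/4$ and $|\dot f_i|\le\varepsilon v/4$, and $\delta>0$ is small. The first line of (6) holds if
$$g_i=\frac{\dot x_i+D_i(e_i+f_i\alpha_i)}{\vartheta_i-D_i\beta_i}.$$
The denominator is initially $\vartheta_i$. In a fixed neighborhood of the initial state, the resulting equations for $(\alpha_i,\beta_i,\chi_i)$ have right-hand sides of size $O(\delta)$. For small $\delta$ they therefore have a solution on $[0,1]$, on which
$$g_i=v/\vartheta_i+O(\delta),\qquad \dot g_i=O(\delta),\qquad w_i=O(\delta).$$
Using $\int b^2=1$ and $\int b=0$, we obtain
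$$\alpha_i(1)=\zeta_i\nu\delta,\qquad \beta_i(1)=O(\delta^2).$$

Near $t=1$, the signal $w_i=g_i\beta_i$ is a constant of size $O(\delta^2)$. On $[1,2]$ keep $\xi=0$, multiply this constant by a fixed smooth cutoff that equals $1$ near $t=1$ and $0$ near $t=2$, and apply Lemma 3.3. The controller state does not change, and the regressors match those already defined near $t=1$. The quantities $f_i$, $\dot f_i$, $g_i-v/\vartheta_i$ and $\dot g_i$ are all $O(\delta)$. For small $\delta$, the segment $[0,2]$ is thus admissible and ends at rest.

***Step Two: enlarging the estimates.*** We claim that, from any rest state and for any $R>0$, an admissible segment leads to a rest state in which, for every $i$,

- $\beta_i$ is unchanged,
- $\chi_i$ has increased monotonically by $\gamma_iR$,
- $\alpha_i^2$ has increased by at least $\zeta_iR$.

We use $K$ consecutive pulses of length $\tau=(R/K)^{1/6}$, with $K$ a large integer. At the start of each pulse, use the current value of $\chi_i$ to define
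$$J_i=-\varrho_i\,\frac{G_i(\chi_i+\gamma_i\tau^6)-G_i(\chi_i)}{\gamma_i\tau^6}. \tag{10}$$
Since the graph is not detail-balanced, Lemma 3.2 supplies $Y_J$. With $t$ measured from the start of the pulse, prescribe
$$\xi(t)=\tau^3\big(b(t/\tau)\,d+Y_J(t/\tau)\big),\qquad w_i(t)=\tau^2b(t/\tau)/\ell_i.$$

The supports of $b$ and $Y_J$ are disjoint, so $e_iw_i=\tau^5b(t/\tau)^2$. Thus $\chi_i$ increases monotonically by $\gamma_i\tau^6$ in each pulse, and stays in a fixed interval of length $\gamma_iR$ throughout the step. On this interval $N_i$ and $N_i'$ are bounded. Consequently $J$ is bounded, and so is $Y_J$ with its first two derivatives. All constants below are therefore independent of $\tau$ and of the pulse.

Over a complete pulse, $\int e_i=0$ because $b$ and $Y_J$ have mean zero. Since also $\int bb'=0$, we get
$$\int e_i\dot x_i=\tau^6J_i,\qquad \int e_iw_i=\tau^6,\qquad \int e_i^2=O(\tau^7).$$
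By (7) and (10), $\beta_i$ returns exactly to its starting value. For small $\tau$, the increment of $\alpha_i^2$ is
$$2\zeta_i\big(\tau^6-O(\tau^7)\big)\ge\zeta_i\tau^6.$$

Within a pulse, (7) shows that $\beta_i$ and $\alpha_i^2$ differ from their values at its start by $O(\tau^4)$. Hence $\alpha_i$ stays bounded away from zero, Lemma 3.3 applies, and $|\beta_i|/\alpha_i\le1+O(\tau^4)$. The signals $\dot\xi$, $\dot e$ and $w$ are $O(\tau^2)$, while $\ddot\xi$ and $\dot w$ are $O(\tau)$. From (8) and (6),
$$\psi_i=\frac v{\vartheta_i}\Big(-\frac{\beta_i}{\alpha_i},\,1\Big)+O(\tau^2),\qquad \dot\psi_i=O(\tau),\qquad u_i=O(\tau^2).$$
Thus (9) holds for large $K$, and summing over the pulses proves the claim.

***Step Three: separating the agents with zero input.*** Given $M>0$, start from rest and prescribe
$$w=0,\qquad \xi(t)=M\,b(t/T)\,d,\qquad 0\le t\le T.$$
Choose $T\ge1$ so large that $|\dot\xi_i|\le v/2$ and $|\ddot\xi_i|\le\varepsilon v\vartheta_i/4$. Then $u_i=0$ and $\chi_i$ is constant. The component $g_i=\dot x_i/\vartheta_i$ satisfies $|g_i|\le3\varepsilon/8$ and $|\dot g_i|\le\varepsilon v/4$.

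Since $\int b=\int bb'=0$, equation (7) gives $\beta_i(T)=\beta_i(0)$. It also shows that $\beta_i(t)$ and $\alpha_i(t)^2-\alpha_i(0)^2$ are smooth functions that depend on neither $\alpha_i(0)$ nor $\chi_i$. As $\alpha_i(0)\to\infty$ with $\beta_i(0)$ fixed, the function
$$f_i=-(e_i+g_i\beta_i)/\alpha_i$$
and its derivative therefore tend to zero uniformly on $[0,T]$. If all $\alpha_i(0)$ are large enough, Lemma 3.3 applies and the segment is admissible and ends at rest. Step Two provides such values without changing $\beta_i(0)$.

During this segment the disagreement reaches
$$M\,\max|b|\,\max_{i,j}|d_i-d_j|.$$
The last factor is positive because $Ld\ne0$.

***Step Four: making the regressors time-invariant.*** After Step One, alternate Steps Two and Three for $M=1,2,\dots$, always with $R\ge1$. Each round lasts at least one time unit. This gives an admissible solution on $[0,\infty)$ with unbounded disagreement and $\chi_i\to\infty$.

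By (9), $\dot x_i\ge v/2$. Hence $t\mapsto x_i(t)$ has a smooth inverse $t_i:[0,\infty)\to[0,\infty)$ with $0<t_i'\le2/v$. Define the regressor at the state $s\ge0$ to be $\psi_i(t_i(s))$. It is constant near $s=0$, and we extend it by that constant to $s<0$. By (9), this $C^1$ function and its derivative are bounded by $\varepsilon$. The resulting closed loop is locally Lipschitz, so the constructed trajectory is its unique solution. ∎

**Remark 2.** A pulse raises $\chi_i$ by order $\tau^6$ and raises $\int e_i^2$ only by order $\tau^7$. The difference accumulates in a component of $\hat\theta_i$ orthogonal to $\theta_i$. Once that component is large, a very small regressor can cancel the error feedback. The regressors are constructed for the given gains, parameters and initial state. Controllers with projection or leakage are not of the form (3) and are not covered.

**Remark 3.** The same construction shows that the cancellation of Nussbaum functions, which motivates the different frequencies in [8], can occur in the closed loop. Take a connected undirected graph, common $N_i$, $\gamma_i$ and $\chi_i(0)$, and $\sum_i\varrho_i=0$. Start with $\hat\theta_i(0)\neq0$ orthogonal to $\theta_i$, so that Step One is unnecessary. The $\chi_i$ then remain equal, and (10) lies in $\mathbf 1^\perp=\mathcal J$. Steps Two to Four again give unbounded disagreement.

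**Theorem 3.5.** Fix $n\ge2$, $\varrho_i\ne0$ and $\zeta_i,\gamma_i>0$. For a directed graph $\mathcal G$, the following are equivalent.

(a) Controller (3) solves the consensus problem for some $C^1$ functions $N_1,\dots,N_N$, which may depend on $\mathcal G$ and $\varrho$.

(b) The graph $\mathcal G$ is strongly connected and detail-balanced.

(c) Controller (3) solves the consensus problem with the functions (4), for every amplitude $\bar a>0$.

**Proof.** Clearly (c) implies (a).

*(a) implies (b).* By Theorem 3.4, it suffices to exclude graphs that are not strongly connected. Such a graph has a nonempty proper set $I$ of agents with $a_{ij}=0$ for $i\in I$ and $j\notin I$. For $i\in I$, take constant regressors with $\psi_i^T\theta_i=1$, and take $x_i(0)=0$, $\hat\theta_i(0)=0$. Then $u_i\equiv0$ and $x_i(t)=t$. For $j\notin I$, take $\psi_j\equiv0$. If the problem were solved, $\chi_j$ would be bounded and $e_j\to0$. Hence $\dot x_j\to0$, which contradicts $x_j(t)-t\to0$.

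*(b) implies (c).* Consider a maximal solution on $[0,t_f)$. Integrating (3) gives
$$\frac{\chi_i}{\gamma_i}=\int_0^te_i^2+\frac{|\hat\theta_i|^2}{2\zeta_i}+\text{const}, \tag{11}$$
so $\chi_i$ is bounded below. Define
$$U=\sum_ip_i\Big(\frac{\varrho_i}{\gamma_i}G_i(\chi_i)-\frac{\theta_i^T\hat\theta_i}{\zeta_i}\Big). \tag{12}$$
Then $\dot U=-\sum_ip_ie_i\dot x_i$. Since $PL=Q$, the quantity $\frac12x^TQx+U$ is constant.

Choose $0<\eta<\bar a\min_i|\varrho_i|$. By (11) and the inequality $\theta_i^T\hat\theta_i\le\frac\eta2|\hat\theta_i|^2+\frac1{2\eta}|\theta_i|^2$,
$$\tfrac12x^TQx+\sum_i\frac{p_i}{\gamma_i}\big(\varrho_iG_i(\chi_i)-\eta\chi_i\big)\le c$$
for a constant $c$. Lemma 3.1 bounds all $\chi_i$. It follows that $x^TQx$, $e$, $\hat\theta_i$ and $\int_0^te_i^2$ are bounded. Hence $u$ and $\dot x$ are bounded, and $t_f=\infty$. Lemma 2.1 applied to $e_i^2$ gives $e\to0$, which is consensus. ∎

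**Corollary 3.6.** Let $n\ge2$, and give each edge of a connected undirected graph two positive weights $a_{ij}$ and $a_{ji}$. If the graph is a tree, (3) with (4) solves the consensus problem for all such weights. Otherwise, for almost all weights, no $C^1$ gain functions make (3) solve it.

**Proof.** On a tree, the equations $p_ia_{ij}=p_ja_{ji}$ can be solved successively from a root. On a cycle, they force the products of the weights in the two directions to be equal. This is a nontrivial polynomial equation, so it holds only on a null set. Apply Theorem 3.5. ∎

## 4 Control Design for Multi-Agent Systems on Strongly Connected Graphs

By Theorem 3.5, passing beyond detailed balance requires a change in the structure of (3). We use the filtered-regressor device of model reference adaptive control [17], with the Nussbaum gain placed inside the differentiated term.

Fix a common constant $k>0$, and let
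$$
\begin{gathered}
\dot{\bar e}_i=-k\bar e_i+e_i,\qquad \dot{\bar\psi}_i=-k\bar\psi_i+\psi_i,\qquad \bar w_i=\bar e_i+\bar\psi_i^T\hat\theta_i,\\
\dot{\hat\theta}_i=\zeta_i\bar\psi_ie_i,\qquad \dot\chi_i=\gamma_ie_i\bar w_i.
\end{gathered}\tag{13}
$$
The input is
$$u_i=-N_i(\chi_i)\big(e_i+\psi_i^T\hat\theta_i\big)-\big(\zeta_iN_i(\chi_i)|\bar\psi_i|^2+\gamma_iN_i'(\chi_i)\bar w_i^2\big)e_i. \tag{14}$$
Like (3), this controller is driven only by $e_i$ and $\psi_i$. Direct differentiation shows that
$$u_i=-\Big(\frac d{dt}+k\Big)\big(N_i(\chi_i)\bar w_i\big). \tag{15}$$

Write $|z|_P^2=z^TPz$. For a strongly connected graph, let $\mu$ be the least constant such that
$$(z^TSy)^2\le\mu\,(z^TQz)\,|Ly|_P^2\qquad\text{for all }y,z\in\mathbb R^N. \tag{16}$$
It is finite because $S\mathbf 1=0$ and $\ker Q=\ker L=\operatorname{span}\{\mathbf 1\}$. It does not depend on the scaling of $p$, and it vanishes exactly for detail-balanced graphs.

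**Theorem 4.1.** Let $\mathcal G$ be strongly connected, let $n\geq1$, and let $N_i$ be given by (4). If
$$k\mu<4\bar a\min_i|\varrho_i|, \tag{17}$$
then controller (13), (14) solves the consensus problem, whatever the signs of the $\varrho_i$.

**Proof.** Consider a maximal solution on $[0,t_f)$, and define
$$z_i=\varrho_iN_i(\chi_i)\bar w_i-\bar\psi_i^T\theta_i,\qquad y=(x+z)/k.$$
By (2) and (15), $\dot x=-\dot z-kz$. Hence $\dot y=-z$ and $x=ky-z$. It follows that $L\dot y=-kLy+e$, so $Ly-\bar e$ decays exponentially at rate $k$.

With $U$ as in (12), the laws (13) give
$$\dot U=z^TPe=z^T(Q+S)(ky-z).$$
Using $\dot y=-z$ and (16), we obtain
$$\frac d{dt}\Big(U+\frac k2y^TQy\Big)=-z^TQz+kz^TSy\le\frac{k^2\mu}4|Ly|_P^2. \tag{18}$$
The counterpart of (11) is
$$\frac{\chi_i}{\gamma_i}=\frac{\bar e_i^2}2+k\int_0^t\bar e_i^2+\frac{|\hat\theta_i|^2}{2\zeta_i}+\text{const}, \tag{19}$$
so $\chi_i$ is again bounded below.

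Choose $\eta$ with $k\mu/4<\eta<\bar a\min_i|\varrho_i|$. By Young's inequality, the right side of (18) is at most $\eta k|\bar e|_P^2+C\exp(-2kt)$ for a constant $C$. Integrate (18), estimate $\theta_i^T\hat\theta_i$ as in the proof of Theorem 3.5, and use (19). This gives
$$\frac k2y^TQy+\sum_i\frac{p_i}{\gamma_i}\big(\varrho_iG_i(\chi_i)-\eta\chi_i\big)\le c.$$

Lemma 3.1 bounds all $\chi_i$. By (19), $\bar e_i$, $\hat\theta_i$ and $\int_0^t\bar e_i^2$ are bounded. The filtered regressors are bounded as well. Therefore $z$, $Ly$ and $e=kLy-Lz$ are bounded. Hence $u$ and $\dot x$ are bounded, and $t_f=\infty$.

Now $\dot{\bar e}=e-k\bar e$ and $\ddot{\bar e}=L\dot x-k\dot{\bar e}$ are bounded. Lemma 2.1 gives first $\bar e\to0$ and then $\dot{\bar e}\to0$. Thus $e\to0$. ∎

**Remark 4.** Time elongation keeps the added feedback gain saturated. Start all controller states at zero. Then (19) and the Cauchy–Schwarz inequality give
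$$\gamma_i\bar w_i^2\le2(1+\zeta_i|\bar\psi_i|^2)\chi_i,$$
while (4) satisfies $|sN_i'(s)|\le2\bar a\omega_i$. The total coefficient of $e_i$ in (14) therefore has modulus at most
$$\bar a\,(1+4\omega_i)\big(1+\zeta_ik^{-2}\sup|\psi_i|^2\big).$$
This bound is independent of $x(0)$ and $\theta_i$, and it approaches $\bar a$ as $\omega_i,\zeta_i\to0$.

**Remark 5.** Strong connectivity cannot be dropped from Theorem 4.1, because the argument with the set $I$ in Theorem 3.5 also applies to (13), (14). Choosing $k$ requires an upper bound on $\mu$ and a lower bound on $|\varrho_i|$. No upper bound on $|\varrho_i|$ or $|\theta_i|$ is needed.

## 5 Examples

Both examples are computed analytically.

*A nearly symmetric graph with real spectrum.* For $|h|<1$, let
$$L=\begin{pmatrix}2&-1&-1\\-1&3&-2\\-1&-2-h&3+h\end{pmatrix}.$$
Its eigenvalues $0$, $3$ and $5+h$ are real and simple, and $p=(5+h,\,5+2h,\,5)$. The products of the weights around the triangle are $2$ and $2+h$, so the graph is detail-balanced only for $h=0$.

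For $h=0$, controller (3) with (4) succeeds at every amplitude. For each $h\ne0$ and $n\geq2$, Theorem 3.4 defeats every choice of $C^1$ gains. Since $S=O(h)$, we have $\mu=O(h^2)$. For fixed $k$, $\bar a$ and $\varrho$, the filtered controller therefore succeeds for all sufficiently small $h$.

*Directed cycles.* For the cycle with unit weights, $P=I$ and $L$ is normal. Its nonzero eigenvalues are $\lambda=1-\exp(2\pi\mathrm{i}m/N)$ for $1\le m<N$. Hence
$$\mu=\max_\lambda\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2\operatorname{Re}\lambda}=\frac12\cot^2\frac\pi N,$$
and (17) reads $k<8\bar a\tan^2(\pi/N)\min_i|\varrho_i|$.

For $N=3$ and known directions, the failure of (3) can also be seen by a linear calculation. Take $N_i\equiv1/\varrho_i$, $\zeta_i=1$ and $\psi_i=\varepsilon(\cos\Omega t,\sin\Omega t)$. The signals $q_i=\psi_i^T(\hat\theta_i-\theta_i)$ satisfy
$$\dot x=-Lx-q,\qquad \ddot q+\Omega^2q=\varepsilon^2L\dot x.$$
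The mode $\lambda=(3-\mathrm{i}\sqrt3)/2$ has characteristic polynomial $(s+\lambda)(s^2+\Omega^2)+\varepsilon^2\lambda s$. One of its roots is
$$s=\mathrm{i}\Omega-\frac{\varepsilon^2\lambda}{2(\lambda+\mathrm{i}\Omega)}+O(\varepsilon^4),$$
which has positive real part for $\Omega>2\sqrt3$ and small $\varepsilon$. This instability is of the spectral type found in [14]. The first example shows that the obstruction in Theorem 3.4 persists without non-real eigenvalues.

## 6 Conclusion

For bounded regressors of dimension at least two, the gradient-type Nussbaum controller (3) can solve the consensus problem exactly on strongly connected, detail-balanced graphs. On those graphs, saturated functions of any amplitude suffice. On the other strongly connected graphs, every choice of $C^1$ gains admits unbounded disagreement under arbitrarily small time-invariant regressors. Local filters restore consensus under condition (17) and keep the feedback gains saturated. The necessity of detailed balance for scalar state-dependent regressors and the sharpness of (17) are not settled here.

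## References

[1] R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automat. Control*, 49(9), 2004.

[2] R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems Control Lett.*, 3(5), 1983.

[3] W. Chen, X. Li, W. Ren and C. Wen. Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function. *IEEE Trans. Automat. Control*, 59(7), 2014.

[4] C. Chen, C. Wen, Z. Liu, K. Xie, Y. Zhang and C. L. P. Chen. Adaptive consensus of nonlinear multi-agent systems with non-identical partially unknown control directions and bounded modelling errors. *IEEE Trans. Automat. Control*, 62(9), 2017.

[5] J. Huang, W. Wang, C. Wen and J. Zhou. Adaptive control of a class of strict-feedback time-varying nonlinear systems with unknown control coefficients. *Automatica*, 93, 2018.

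[6] Z. Zhang, Y. Song and C. Wen. Adaptive decentralized output-feedback control dealing with static/dynamic interactions and different-unknown subsystem control directions. *IEEE Trans. Automat. Control*, 66, 2021.

[7] C. Chen, Z. Liu, Y. Zhang, C. L. P. Chen and S. Xie. Saturated Nussbaum function based approach for robotic systems with unknown actuator dynamics. *IEEE Trans. Cybern.*, 46(10), 2016.

[8] D. Qiao, Z. Peng, G. Wen and T. Huang. Novel Nussbaum-type function based safe adaptive distributed consensus control with arbitrary unknown control directions. arXiv:2201.09453, 2022.

[9] H. E. Psillakis. PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems. arXiv:1803.09362, 2018.

[10] J. Mei, W. Ren and Y. Song. A unified framework for adaptive leaderless consensus of uncertain multiagent systems under directed graphs. *IEEE Trans. Automat. Control*, 66, 2021.

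[11] Z. Li, Y. Wang and X. Huang. Distributed control of multi-agent systems with unknown time-varying gains: a novel indirect framework for prescribed performance. arXiv:2207.05338, 2022.

[12] C. E. Rohrs, L. Valavani, M. Athans and G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Automat. Control*, 30(9), 1985.

[13] L. Hsu and R. R. Costa. MIMO direct adaptive control with reduced prior knowledge of the high frequency gain. *Proc. 38th IEEE Conf. Decision and Control*, 1999.

[14] B. Gharesifard and J. Cortés. Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Trans. Automat. Control*, 59(3), 2014.

[15] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[16] A. Ilchmann. *Non-Identifier-Based High-Gain Adaptive Control*. Springer, 1993.

[17] K. S. Narendra and L. S. Valavani. Stable adaptive controller design—direct control. *IEEE Trans. Automat. Control*, 23(4), 1978.

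[18] R. W. Brockett. Control theory and singular Riemannian geometry. In *New Directions in Applied Mathematics*. Springer, 1982.

## Appendix A. Proof of Lemma 3.2

We prescribe the signed areas of a loop, as in the steering of Brockett's nonholonomic integrator [18].

First, define a linear map $\Phi$ from skew-symmetric $N\times N$ matrices to $\mathbb R^N$ by
$$\Phi(B)_i=-\sum_ja_{ij}B_{ij}.$$
A vector $m$ is orthogonal to its range if and only if $m_ia_{ij}=m_ja_{ji}$ for all $i,j$. Summing these equations over $j$ gives $m^TL=0$, so $m$ is a multiple of $p$. The vector $p$ satisfies the equations exactly when the graph is detail-balanced. Hence the range of $\Phi$ is $\mathcal J$. Fix a linear right inverse $J\mapsto B(J)$.

Next, choose nonzero smooth functions $\sigma_1,\dots,\sigma_N$ with mean zero and disjoint compact supports in $(\frac12,1)$. Put $\pi_l=\sigma_l'/\int(\sigma_l')^2$. The functions $\pi_l$ also have mean zero, and
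$$\int\pi_l\sigma_i'=-\int\sigma_i\pi_l'=\delta_{il},\qquad \int\sigma_l\sigma_i'=\int\pi_l\pi_i'=0.$$
With $B=B(J)$, define $Y=Y_J$ by
$$Y_i=\sigma_i+\frac12\sum_lB_{li}\pi_l.$$
Then $Y$ is affine in $J$ and has mean zero. Moreover,
$$\int Y_jY_i'=-\tfrac12B_{ji}+\tfrac12B_{ij}=B_{ij}.$$
Consequently,
$$\int(LY)_iY_i'=\sum_ja_{ij}\int(Y_i-Y_j)Y_i'=-\sum_ja_{ij}B_{ij}=J_i.\qquad∎$$
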